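# Validating Back-links with Occurrence-based Traces in Time $3^{w/3+o(w)}n$

Claude

*Autonomous unpublished manuscript*

**Abstract.** A cyclic pre-proof in first-order logic with inductive definitions (FOL$_{\rm ID}$) is a proof when its back-links satisfy the global trace condition. Ordering-based criteria replace this condition by a cheaper, sufficient one, because the known exact checks are expensive. We study how expensive an exact check has to be when traces follow occurrences of atoms.

For such traces, we decide the global trace condition deterministically in time $3^{w/3+o(w)}n$. Here $n$ is the number of roots and buds, and $w$ is the largest number of inductive antecedent atoms in a root sequent. The base $3^{1/3}\approx 1.442$ is optimal if the Strong Exponential Time Hypothesis holds. For the same traces, and without any hypothesis, a shortest cycle violating the condition crosses at most $(w^2+1)3^{w/3}n$ back-links, and it may have to cross $3^{w/3}$.

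## 1 Introduction

The system CLKID$^\omega$ of Brotherston and Simpson [4] reasons on inductive predicates without an induction rule. A branch of a derivation may stop at a *bud*, which is joined by a *back-link* to a *companion* carrying the same sequent. The resulting *pre-proof* is sound if it satisfies the *global trace condition*: along every infinite path, some inductive atom can eventually be followed forever and is unfolded infinitely often.

This condition is an instance of size-change termination, which is PSPACE-complete [10]. The exact methods for arbitrary trace relations have running-time bounds of $2^{O(w\log w)}$ or worse in the number $w$ of traced atoms per sequent [5]. To avoid this cost, Stratulat [15, 16, 17] proposed ordering and derivability constraints that can be checked in polynomial time. They were first attached to minimal cycles and then, in [16], to individual root-bud paths. They are sufficient but not necessary, and they require suitable measures to be supplied.

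Berardi, de'Liguoro and Osorio-Valencia [2] recently observed that traces never merge if they follow *occurrences* of atoms. The size-change graphs are then fan-in free. They conjectured that the check might admit a smaller exponential bound than the one obtained from the ranking functions of [1]. A bound $2^{O(w)}$ can be derived from the rank-based complementation of Fogarty and Vardi [7], a direct implementation of which has about $3^w$ states per companion. We know of no better bound, and of no matching lower bound.

In this paper, we determine the exponential cost of validation for occurrence-based traces.

- The global trace condition is decidable in deterministic time $3^{w/3+o(w)}n$, where $n$ counts roots and buds (Theorem 1).
- Under the Strong Exponential Time Hypothesis (SETH), the base $3^{1/3}$ cannot be lowered, even if the natural numbers are the only inductive predicate (Theorem 2).
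- Up to polynomial factors, $3^{w/3}$ is also the worst-case length of a shortest violating cycle (Theorem 3).
- The whole problem reduces in polynomial time to the case of one root and two back-links (Theorem 4). Hence, unless P = NP, bounding the number of buds or of minimal cycles does not make it polynomial.

The main difficulty is the upper bound. A violation is witnessed by a set of atoms that survive a cycle without progress, and there are $2^w$ candidate sets. We refute a candidate by a *trap*, a set of further atoms one of which would also have to survive. We examine only the sets that are built greedily from traps, according to a fixed family of priorities. We then show that every other set inherits a trap from its examined subsets.

Several ingredients come from elsewhere. Following a non-progressing set is standard in complementation [3], and merging states one at a time is standard for synchronising automata [6]. The constant $3^{1/3}$ arises from the same product inequality as in the Moon–Moser bound [12] and in careful synchronisation [11]. The use of a random order recalls [14], and its derandomisation by blocks is in the style of [13]. Our lower bounds run small automata in parallel, as in [9].

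Section 2 introduces pre-proofs and their trace digraphs. Section 3 presents the validation procedure and compares it with the criterion of [16]. Section 4 gives the lower bounds, and Section 5 concludes.

## 2 Cyclic pre-proofs and their traces

**Rules.** We use the rules of CLKID$^\omega$ [4], on multiset sequents with explicit contraction. They are the LK rules, including $(Cut)$, $(Wk)$ and $(Subst)$, the equality rules, the right unfolding rules and $(Case)$. The last rule unfolds an *inductive antecedent atom* (IAA) and has one premise for each axiom defining its predicate. In that premise, the IAA is replaced by equations and by the conditions of the axiom. The inductive conditions are its *case descendants*. For example, the predicate $N$ is defined by $\Rightarrow N(0)$ and $N(x)\Rightarrow N(sx)$.

**Pre-proof tree-sets.** As in [16], a *tree-set* is a finite set of finite derivation trees in which the companion of every bud is a root. Any pre-proof takes this form after detaching the subtrees rooted at its companions. An *rb-path* leads from a root to a bud of the same tree. The *width* $w$ is the largest number of IAA occurrences in a root sequent.

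**Traces.** An IAA occurrence in a premise has at most one *parent* in the conclusion [2].

- The parent of a side occurrence is the corresponding occurrence, up to the substitution or rewriting performed by the rule.
- The two copies involved in a contraction have the same parent.
- The parent of a case descendant is the unfolded occurrence. This step is a *progress point*.
- An occurrence created by a cut or by a logical rule has no parent.

A *trace* following a path is a sequence of occurrences, one for each node, each being the parent of the next. The *global trace condition* holds if every infinite path has a tail followed by a trace with infinitely many progress points.

**Remark 1.** The traces of [4] identify equal formulas, so they may merge. Every trace in our sense is a trace in that sense, hence our condition implies soundness. All results below concern occurrence-based traces.

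### 2.1 The trace digraph

We number the IAA occurrences of each root, and correspondingly of its buds, by *positions* from $P=\{1,\dots,w\}$. Parents are unique, so it is convenient to read rb-paths backwards.

**Definition 1 (trace digraph).** A *trace digraph* is a finite digraph, possibly with loops and parallel arrows. Each arrow $e$ carries a partial map $x\mapsto x\cdot e$ on $P$ and *marks* some positions of its domain.

The trace digraph of a tree-set has the roots as nodes. An rb-path from $R$ to $B$ gives an arrow $e$ from the companion of $B$ to $R$. We put $x\cdot e=y$ if a trace along the rb-path leads from position $y$ of $R$ to position $x$ of $B$. The arrow marks $x$ if this trace has a progress point.

The trace digraph is obtained by one traversal of each tree. We denote by $n$ its number of nodes and arrows, i.e., of roots and buds.

Maps are composed along walks. A walk marks $x$ if one of its arrows marks the current image of $x$. A position $x$ is *periodic* for a closed walk $u$ if $x\cdot u^k=x$ for some $k\ge1$. A non-empty closed walk is *bad* if it marks none of its periodic positions. This property is invariant under rotating the walk.

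**Lemma 1 (after [10]).** *The global trace condition holds if and only if there is no bad closed walk.*

*Proof.* Let $u$ be bad, and repeat forever the corresponding cycle of the tree-set. Between repetitions, an infinite trace visits only positions lying in the image of every power of $u$. These positions are periodic, so the trace does not progress infinitely often.

Conversely, by Ramsey's theorem, every infinite path has a tail that splits into closed segments having the same idempotent map and the same marks. If their walks are not bad, this map has a marked fixed point. The fixed point gives an infinitely progressing trace. ∎

**Lemma 2.** *Every trace digraph is that of a tree-set of the same width, computable in polynomial time, whose only inductive predicate is $N$.*

*Proof.* Label every root by $Q,Nx_1,\dots,Nx_w\vdash Q$, where $Q$ is an ordinary atom. In the tree of a node $v$, use cuts on $Q$ and weakenings to create one branch for each arrow $e$ ending in $v$. If there is no such arrow, close the tree by an axiom.

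In the branch of $e$, use weakening and contraction to obtain one copy of $Nx_{i\cdot e}$ for each $i$ in the domain of $e$. If $e$ marks $i$, apply $(Case)$ to this copy. Close the zero case by the axiom on $Q$, and weaken the new equation in the other case. For each $i$ outside the domain, cut in $N0$. A $(Subst)$ step now gives the required bud. ∎

**Example 1.** Our running example has one root, three buds and three positions $x,y,z$. A bullet indicates a mark.

| arrow | image of $x$ | image of $y$ | image of $z$ |
|---|---|---|---|
| $a$ | $x$ | $y\,\bullet$ | $z\,\bullet$ |
| $b$ | $x$ | $y\,\bullet$ | $x$ |
| $c$ | $z\,\bullet$ | undefined | $z\,\bullet$ |

One may view $x$ as a saved value, $z$ as a working copy and $y$ as a counter. The rb-path of $b$ restores the working copy. The rb-path of $c$ decreases and saves it, and renews the counter.

## 3 The procedure for validating back-links

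We fix a trace digraph. By adding unused positions, we may assume $w\ge2$. Running times refer to a random-access machine.

### 3.1 Configurations and traps

A *configuration* is a pair $(v,I)$ of a node and a set $I\subseteq P$. We write $I$ when the node is clear, and subsets of $I$ are taken at the same node. An arrow $e$ from $v$ to $v'$ is *safe* for $I$ if it is defined and injective on $I$ and marks no element of $I$. In this case, the *configuration digraph* $\mathcal K$ has an arrow from $(v,I)$ to $(v',I\cdot e)$. From now on, SCC means a strongly connected component of $\mathcal K$, possibly a singleton.

A walk $u$ of $\mathcal K$ starting at $I$ *absorbs* a position $x$ if $x\cdot u$ is undefined or belongs to $I\cdot u$. Every extension of $u$ in $\mathcal K$ then absorbs $x$ as well.

**Definition 2 (trap, support).** Let $U(I)$ be the set of positions absorbed by no walk that starts at $I$ and stays in its SCC. A *trap* of $I$ is a non-empty set, disjoint from $I$, of the form
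$$W=U(J_1)\cap\dots\cap U(J_q),\qquad q\ge1,\quad J_1,\dots,J_q\subseteq I.$$
The configurations $J_1,\dots,J_q$ are its *supports*.

By omitting supports that do not shrink the intersection, we always keep $q\le w$. The empty walk absorbs the elements of $I$, so $U(I)$ is itself a trap unless it is empty. The definition also gives the following property:

$$\text{if } u \text{ leads from } I \text{ to } I' \text{ inside an SCC, then } u \text{ is defined on } U(I) \text{ and } U(I)\cdot u\subseteq U(I'). \tag{1}$$

Once an SCC is known, $U$ can be computed on all of it by a backward search among the pairs (configuration, position). This takes $O(w)$ steps for each of its nodes and arrows.

A *retraction* is a partial map $r$ on $P$ that fixes every element of its image. It *respects* a set $W$ if it is defined on $W$ and $r(W)\subseteq W$.

**Lemma 3.**

1. *Let $S$ be the set of periodic positions of a bad closed walk. Then $S$ lies on a cycle of $\mathcal K$, and some retraction with image $S$ respects $U(J)$ for all $J\subseteq S$. In particular, $S$ has no trap.*
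2. *Assume that either $I\ne P$ and $U(I)=\emptyset$, or $I=P$ and $I$ lies on a cycle of $\mathcal K$. Then $I$ is the set of periodic positions of a bad closed walk of length at most $(w^2+1)K$, where $K$ is the number of configurations in its SCC.*

*Proof.* 1) Some power of the walk acts as a retraction $r$ with image $S$ and marks no element of $S$. This power is a closed walk of $\mathcal K$ at every $J\subseteq S$. By (1), $r$ respects each $U(J)$. For a trap $W$ of $S$, the set $r(W)$ would therefore be a non-empty subset of $W\cap S$, which is impossible.

2) If $I=P$, take a shortest cycle through $I$. Otherwise, (1) shows that $U$ is empty throughout the SCC. Start from $I$. While some position is not yet absorbed, extend the walk inside the SCC by a shortest walk absorbing the current image of this position. There are at most $w$ extensions. Each has at most $wK$ arrows, since it repeats no pair (configuration, position). Finally, return to $I$ by fewer than $K$ arrows.

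The resulting walk is non-empty because $I\neq P$. It permutes $I$ without marks and sends every other position into $I$ or nowhere. ∎

By Lemmas 1 and 3, the global trace condition holds exactly when no configuration $(v,P)$ lies on a cycle and every other configuration has a trap. Building all of $\mathcal K$ decides this in time $O(2^wwn)$. To do better, we must handle SCCs that are only partly built. The next lemma allows this.

**Lemma 4 (pull-back).** *Let $e$ lead from $I$ to $I'$ inside an SCC, and let $W'$ be a trap of $I'$ with supports $J'_1,\dots,J'_q$. Put $J_h=\{x\in I\mid x\cdot e\in J'_h\}$. Then each $J_h$ is in the SCC of $J'_h$, and $W=\bigcap_hU(J_h)$ is a trap of $I$.*

*Proof.* Let $u_0$ lead from $I'$ back to $I$. The walk $eu_0$ permutes $I$. Let $d$ be the order of this permutation and put $u=u_0(eu_0)^{d-1}$. Then $eu$ fixes $I$ pointwise, so $e$ leads from $J_h$ to $J'_h$ and $u$ leads back. This proves the first claim.

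By (1), $W'\cdot u\subseteq W$ and $W\cdot e\subseteq W'$, and both maps are defined on these sets. The first inclusion shows that $W\ne\emptyset$. By the second, an element of $W\cap I$ would be sent into $W'\cap I'=\emptyset$. ∎

**Example 2.** In Example 1, only $\emptyset$ and $\{x\}$ lie on cycles of $\mathcal K$. We have $U(\emptyset)=\{x,z\}$, since $c$ absorbs $y$. The arrows safe for $\{x\}$ are $a$ and $b$, and $b$ absorbs $z$, so $U(\{x\})=\{y\}$. Every other $I$ has $U(I)=P\setminus I$. Hence, the global trace condition holds.

### 3.2 Building the priorities

A *priority* is a map $\pi:P\to\{1,\dots,w^2\}$. It *fits* a retraction $r$ if $\pi(r(x))<\pi(x)$ whenever $r(x)$ is defined and differs from $x$. We will use fitting priorities as follows:

$$\text{if } \pi \text{ fits } r \text{ and } r \text{ respects } W, \text{ then every element of } W \text{ of least priority is in the image of } r. \tag{2}$$

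Indeed, for any $x\in W$ outside the image, $r(x)$ is an element of $W$ of smaller priority.

We write $\lambda$ for any quantity bounded by $2^{O(\sqrt w\log w)}$.

**Lemma 5.** *A set $\Pi$ of at most $3^{w/3}\lambda$ priorities can be built in time $3^{w/3}\lambda$ such that, for every retraction $r$, a member of $\Pi$ fitting $r$ exists and can be found in time $\lambda$.*

*Proof.* We first consider a uniformly random priority. It is injective with probability at least $1/2$, and it then induces a uniformly random order on $P$. It fits $r$ when each $s$ in the image of $r$ comes first in its *fibre* $r^{-1}(s)$. The fibres are disjoint, say of sizes $m_1,\dots,m_k$, and $m\le3^{m/3}$ for every positive integer $m$. So the priority fits $r$ with probability
$$\alpha\ \ge\ \frac1{2\,m_1\cdots m_k}\ \ge\ \tfrac12\,3^{-w/3}. \tag{3}$$

We now remove the randomness. Let $p=\lceil\sqrt w\,\rceil$ and split $P$ into $\ell\le p$ blocks of size at most $p$. Let $f(c_1,\dots,c_i)$ be the probability of fitting $r$, given that the first $i$ blocks receive the assignments $c_1,\dots,c_i$. When $f(c_1,\dots,c_{i-1})>0$, the *gain* of an assignment $c$ to block $i$ is
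$$g(c)=\frac{f(c_1,\dots,c_{i-1},c)}{f(c_1,\dots,c_{i-1})}.$$

*There are few gain functions.* The value of $f$ is a product over the fibres. The factors of the fibres that miss block $i$ cancel in $g$. The factor of any other fibre $r^{-1}(s)$ is determined by:

- its intersection with block $i$;
- whether $s$ is in an earlier block (and its priority), in block $i$ (and its position), or in a later block;
- the least priority of its other members in earlier blocks, if there are any;
- its number of members in later blocks.

For all fibres meeting the block, these data take $O(p\log w)$ bits in total. Hence, $g$ belongs to a list of $\lambda$ functions that does not depend on $r$. There are at most $w^{2p}$ assignments to a block, so the list can be tabulated in time $\lambda$.

*Small sets realise the gains.* Each $g$ has mean $1$, so its values are at most $w^{2p}\le2^h$, where $h=\lceil2p\log_2w\rceil$. The values below $1/2$ contribute at most $1/2$ to the mean. So, for some integer $j\in[-1,h]$, the values in $[2^j,2^{j+1})$ contribute at least $1/(2(h+2))$. For this $j$, the set $\{c\mid g(c)\ge2^j\}$ has density at least
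$$\delta_j=\frac{2^{-j}}{4(h+2)}.$$

For each $i$ and $j$, we build a set $H_{i,j}$ of assignments to block $i$. It must meet every set $\{c\mid g(c)\ge2^j\}$ of density at least $\delta_j$, for $g$ in the list. We repeatedly select an assignment lying in the largest number of sets not yet met. Each selection meets at least a fraction $\delta_j$ of them. Therefore $|H_{i,j}|\le2^jw^{O(1)}$, and the construction takes time $\lambda$.

*The family.* Let $\Pi$ be the union of the products $H_{1,j_1}\times\dots\times H_{\ell,j_\ell}$ such that
$$2^{j_1+\dots+j_\ell}\le2\cdot3^{w/3}.$$
There are at most $(h+2)^\ell$ products, each of size at most $2\cdot3^{w/3}w^{O(\ell)}$. This gives the stated size and construction time.

Given $r$, choose successively $j_i$ and $c_i\in H_{i,j_i}$ with gain at least $2^{j_i}$. An exhaustive search finds them in time $\lambda$. The value of $f$ stays positive, so its final value is $1$ and the resulting priority fits $r$. Moreover, $1\ge\alpha\,2^{j_1+\dots+j_\ell}$. By (3), this priority belongs to $\Pi$. ∎

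### 3.3 Defining the validation procedure

For every node $v$ and every $\pi\in\Pi$, the procedure builds a *chain* $J_0(v,\pi)\subset J_1(v,\pi)\subset\cdots$, starting from the empty set. Let
$$\mathcal F_k=\{(v,J_k(v,\pi))\mid v \text{ a node},\ \pi\in\Pi\}.$$
Round $k$ stores one trap $T(I)$ for each $I\in\mathcal F_k$. It then obtains $J_{k+1}(v,\pi)$ by adding to $J_k(v,\pi)$ an element of its stored trap for which $\pi$ is least. Thus, the members of $\mathcal F_k$ have size $k$.

The key fact is that the chains also provide traps for all the configurations they miss.

**Lemma 6.** *Assume that the rounds before $k$ are completed, and let $I\notin\mathcal F_k$ be a configuration of size $k$. A trap of $I$ can be computed in time $\lambda$, as an intersection of stored traps of subsets of $I$.*

*Proof.* Let $v$ be the node of $I$. For some positions $x\notin I$, we maintain a set $W_x$ that contains $x$ and is an intersection of stored traps of subsets of $I$. Initially, no $W_x$ is defined. As soon as some $W_x$ is disjoint from $I$, it is a trap of $I$ and we stop.

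Otherwise, define a retraction $r$ with image $I$ as follows. It fixes $I$. For $x\notin I$, it sends $x$ to an element of $W_x\cap I$ if $W_x$ is defined, and it is undefined at $x$ if not. Find $\pi\in\Pi$ fitting $r$, and write $J_i$ for $J_i(v,\pi)$.

By (2), if $J_i\subseteq I$ and $r$ respects $T(J_i)$, then $J_{i+1}\subseteq I$. If $r$ respected $T(J_i)$ for all $i<k$, we would get $J_k=I$, contrary to $I\notin\mathcal F_k$. So there is a first $i<k$ for which $r$ does not respect $T(J_i)$, and $J_i\subseteq I$.

Choose $x\in T(J_i)$ such that $r(x)$ is undefined or lies outside $T(J_i)$. Then $x\notin I$, because $r$ fixes $I$. If $r(x)$ is undefined, put $W_x:=T(J_i)$. Otherwise, put $W_x:=W_x\cap T(J_i)$, which keeps $x$ and removes $r(x)$. Then repeat.

Each $W_x$ is updated at most $w$ times. We therefore stop after at most $w^2$ updates, each costing $\lambda$ by Lemma 5. ∎

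We can now give the procedure. A configuration is *solved* once its set $U$ has been computed and recorded.

First, **reject** if the arrows safe for $P$ contain a cycle. Then, for $k=0,\dots,w-1$, perform the following steps.

1. For every arrow of $\mathcal K$ from $\mathcal F_k$ to a configuration outside $\mathcal F_k$, store a trap of its target, using Lemma 6.
2. While there is an untried arrow from some $I\in\mathcal F_k$ without a stored trap to a configuration with one, pull the supports back along this arrow by the formula of Lemma 4. If the resulting supports are all solved, and the intersection of their sets $U$ is non-empty and disjoint from $I$, store it as $T(I)$.
3. Let $\mathcal R$ consist of the members of $\mathcal F_k$ still without a stored trap. Compute the SCCs of the subgraph induced by $\mathcal R$ and the sets $U$ on them, so that these configurations become solved. **Reject** if one of these sets is empty. Otherwise, store $T(I)=U(I)$ for each $I\in\mathcal R$.
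4. Extend all the chains.

If no rejection occurs, **accept**.

**Theorem 1 (validation).** *Given the trace digraph of a tree-set of width $w$ with $n$ roots and buds, the procedure decides the global trace condition for occurrence-based traces in deterministic time*
$$3^{w/3}\cdot2^{O(\sqrt w\log w)}\cdot n.$$

*Proof.* We show by induction on the rounds that:

- the solved configurations form a union of SCCs of $\mathcal K$, and their recorded sets $U$ are correct;
- every stored trap is a trap whose supports are solved.

Step 1 preserves these properties by Lemma 6, and step 2 checks them explicitly.

For step 3, consider an arrow from $I\in\mathcal R$ to $I'\notin\mathcal R$. The configuration $I'$ has a stored trap, so the arrow was tried in step 2. Suppose that it lies inside an SCC. By Lemma 4, the pulled-back supports are in the SCCs of solved configurations, hence they are solved, and they define a trap of $I$. The attempt would have succeeded, contrary to $I\in\mathcal R$.

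So no arrow inside an SCC leaves $\mathcal R$, and $\mathcal R$ is a union of entire SCCs of $\mathcal K$. Step 3 therefore computes the true sets $U$, and both properties are preserved.

If the procedure rejects, Lemma 3(2) gives a bad closed walk. If it accepts, no configuration $(v,P)$ lies on a cycle. In addition, every configuration of size $k<w$ has a trap, either stored in round $k$ or given by Lemma 6. By Lemma 3(1), there is no bad closed walk. Correctness follows from Lemma 1.

It remains to bound the time. The family $\mathcal F_k$ has at most $|\Pi|$ configurations at each node. So its members and their outgoing arrows number at most $|\Pi|n$. We store the configurations of each node in a binary trie, with access time $O(w)$. Step 1 costs $\lambda$ per arrow. Step 2, implemented with a worklist, tries each arrow at most once, at a cost polynomial in $w$. Steps 3 and 4 cost $w^{O(1)}|\Pi|n$. There are $w$ rounds, and $|\Pi|\le3^{w/3}\lambda$. ∎

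**Example 3.** For Example 1, round $0$ stores $T(\emptyset)=\{x,z\}$. Hence, $\mathcal F_1$ can contain only $\{x\}$ and $\{z\}$. The configuration $\{y\}$ is never built. Lemma 6 would give it the trap $\{x,z\}$, inherited from $\emptyset$.

**Remark 2.** The procedure uses only the trace digraph. Theorem 1 thus also applies to size-change termination with at most $w$ parameters per function, when all graphs are fan-in free. The criterion of Lemma 1 is symmetric under transposition, so the same holds when all graphs are fan-out free.

**Comparison with the criterion from [16].** Both methods work with rb-paths and strongly connected components, and neither enumerates minimal cycles. Once measures are given, the check of [16] is polynomial, but it is incomplete. In Example 1, a measure cannot contain $y$, which has no ancestor along $c$. No multiset over $x$ and $z$ decreases along $b$, where neither position is marked. Our procedure needs no measures and gives the exact answer. It remains linear in the number of roots and buds, and its exponential cost depends only on the width.

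## 4 Lower bounds

By Lemma 2, it is enough to construct trace digraphs. A *register* is a group of three positions, named $0,1,2$. The arrows in the next two proofs act as the identity, without marks, on every register that is not mentioned.

### 4.1 The time needed for validation

SETH [8] states that, for every $\varepsilon>0$, there is $k$ such that $k$-SAT with $\nu$ variables cannot be decided in time $O((2-\varepsilon)^\nu)$.

**Theorem 2 (optimality).** *Assume SETH and let $c<3^{1/3}$. No algorithm decides the global trace condition for occurrence-based traces in time $c^w\sigma^{O(1)}$ on tree-sets of width $w$ and size $\sigma$. This holds even if $N$ is the only inductive predicate.*

*Proof.* Fix $t\ge1$ and put $b=\lfloor t\log_23\rfloor$. Fix also a surjection from $\{0,1,2\}^t$ onto $\{0,1\}^b$. Given a CNF formula with $\nu$ variables, split them into groups of at most $b$ and give each group $t$ registers. Values of the registers then encode truth assignments, and $w=3t\lceil\nu/b\rceil$.

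Build a ring of nodes with one stage for each register, followed by one stage for each clause. Each stage consists of parallel arrows.

- A register stage has an arrow for each $a\in\{0,1,2\}$. It sends all three positions of the register to $a$, without marks.
- A clause stage has an arrow for each literal of the clause and each value of that literal's group which makes it true. This arrow acts as the identity. In each register of the group, it marks the two positions that disagree with the value.

Up to rotation, a closed walk is a sequence of full tours of the ring. It has exactly one periodic position in each register. During the clause stages of a tour, the image of this position is the value chosen for the register in that tour. So the walk is bad exactly when, in every tour, all the clause arrows agree with the chosen values. Such a walk exists if and only if the formula is satisfiable.

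For fixed $t$, the construction is polynomial. We may write $c=3^{(1-\eta)/3}$ with $0<\eta<1$. Since $3^t<2^{b+1}$,
$$c^w=O\big(2^{(1-\eta)(1+1/b)\nu}\big).$$
For large $t$, we have $(1-\eta)(1+1/b)<1$. This constant does not depend on the length of the clauses, so the assumed algorithm would contradict SETH. ∎

### 4.2 The length and the number of cycles

The same constant determines how long the cycles examined by an exact check must be.

**Theorem 3.** *A trace digraph that has a bad closed walk has one of length at most $(w^2+1)3^{w/3}n$. For every positive multiple $w$ of $3$, there is a tree-set of width $w$, with one root and $2w/3+1$ buds, whose shortest bad closed walk has length $3^{w/3}$.*

*Proof.* Among the sets of periodic positions of bad closed walks, choose $S$ of least size $k$. If $S=P$, its SCC has at most $n$ configurations and Lemma 3(2) applies. So assume $S\ne P$.

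By Lemma 3(1), $U(S)=\emptyset$. By (1) and Lemma 3(2), every configuration $(v,S')$ in the SCC of $S$ is the set of periodic positions of a bad closed walk. By minimality, $U(J)\neq\emptyset$ whenever $|J|<k$.

Fix $v$ and a uniformly random order on $P$. Starting from $J=\emptyset$, add the first element of $U(J)$ to $J$, and do this $k$ times. For $(v,S')$ as above, let $r$ be the retraction from Lemma 3(1). As in the proof of (3), the order fits $r$ with probability at least $3^{-w/3}$. In that case, by (2), the process ends at $S'$. Hence, the SCC has at most $3^{w/3}$ configurations at each node. Lemma 3(2) gives the upper bound.

For the lower bound, take one node and $t=w/3$ registers. An arrow *rewrites* $a$ to $a'$ in a register if it sends all three positions to $a'$ and marks the two that differ from $a$. For each $i\le t$ and $a\in\{0,1\}$, add an arrow rewriting $(2,\dots,2,a)$ to $(0,\dots,0,a+1)$ in the first $i$ registers. Add one more arrow rewriting $(2,\dots,2)$ to $(0,\dots,0)$ in all registers.

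On each register, a closed walk acts as a constant map or as the identity. It therefore fixes a position in each register. If the walk is bad, these positions are not marked. The ternary number spelled by their images then increases by one, modulo $3^t$, at every arrow. So the length of the walk is a multiple of $3^t$. Conversely, the walk that counts once through all $3^t$ numbers is bad. ∎

Finally, an exact check gains nothing from a small number of buds or of minimal cycles.

**Theorem 4.** *Deciding the global trace condition for occurrence-based traces reduces in polynomial time to the case of one root and two buds.*

*Proof.* Let $e_0,\dots,e_{m-1}$ be the arrows, where we may assume $m\geq1$. We first reduce to one node. Add a position $p_v$ for every node $v$. An arrow from $v$ to $v'$ sends all the new positions to $p_{v'}$ and marks all of them except $p_v$. Now identify all nodes. A non-empty sequence of arrows has exactly one new periodic position. This position is unmarked exactly when the sequence is a closed walk of the original digraph. So the bad closed walks are unchanged.

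Next, take the positions $(i,x)$, where $i\in\mathbb Z_m$ and $x$ is a position of this one-node digraph, and one more position $y$. Define two arrows.

- The arrow $A$ sends $(i,x)$ to $(i+1,x)$ without marks. It fixes and marks $y$.
- The arrow $B$ sends $(i,x)$ to $(0,x\cdot e_i)$ when this is defined, and marks it if $e_i$ marks $x$. It is undefined at $y$.

No power of $A$ is bad. Up to rotation, every other non-empty closed walk has the form $A^{i_1}B\cdots A^{i_k}B$. Its periodic positions are the pairs $(0,x)$ such that $x$ is periodic for $e_{i_1}\cdots e_{i_k}$, with indices modulo $m$, and the marks agree. So it is bad exactly when $e_{i_1}\cdots e_{i_k}$ is bad. Lemma 2 completes the reduction. ∎

## 5 Conclusions and future work

For occurrence-based traces, the back-links of a cyclic pre-proof can be validated exactly in time $3^{w/3+o(w)}n$, and the base of the exponential is optimal under SETH. The same base governs, unconditionally, the length of the shortest violating cycles.

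The factor $2^{O(\sqrt w\log w)}$ comes only from Lemma 5. It is large for small widths, where the $O(2^wwn)$ method of Section 3.1 is preferable. It would be useful to make this factor polynomial, and to maintain the traps incrementally while a prover adds back-links. Our argument does not cover merging traces, for which a closed walk defines a relation instead of a partial map.
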